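# Optimal Dependence on Dimension in Minimization of Error Functionals over Perceptron Networks

Claude

*Autonomous unpublished manuscript*

Minima of error functionals over networks with $n$ Heaviside perceptrons and $d$ inputs are estimated for data generated by a function whose partial derivatives of order $d$ have $\mathcal L^1$-norms at most one. The known estimate is $c(d)/n$, with $c(d)$ decreasing roughly as $2.31^{-d}$. Here the exact exponential order of the best factor $c(d)$ is found. It is $\kappa^{2d+o(d)}$, where $\kappa$ is the value of an extremal problem for band-limited functions of one variable and $30<\kappa^{-2}<34$. The upper bound holds in all dimensions $d\ge3$, odd or even, together with the rate $n^{-1-1/d}$. The lower bound is established on finite samples, without any restriction on the weights of the network. The exact exponential order of the best constant in the Sobolev-type bound on variation with respect to half-spaces is obtained as well.

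## 1 Introduction

Learning from data can be modeled as minimization of the empirical or the expected error over a set of functions computable by networks of a given size (Cucker & Smale, 2002). For data with many variables, one needs to know how these minima depend both on the number $n$ of hidden units and on the number $d$ of inputs.

Kůrková (2008, theorem 5), building on Kainen, Kůrková, and Vogt (2007), gave an estimate that is explicit in both numbers. Let $d$ be odd, and let a sample $z$ be interpolated by a function $h\in\mathcal C^d(\mathbb R^d)$ of weakly controlled decay. This means that the derivatives of $h$ of orders $0,\dots,d-1$ vanish at infinity and those of order $d$ are $o(\|x\|^{-d-1-\varepsilon})$ for some $\varepsilon>0$. Then the minimum of the empirical error over networks with $n$ Heaviside perceptrons satisfies

$$\min\mathcal E_z\le \frac{c(d)\,\|h\|_{d,1,\infty}^2}{n},\qquad \|h\|_{d,1,\infty}=\max_{|\alpha|=d}\|D^\alpha h\|_{\mathcal L^1(\mathbb R^d)},\tag{1.1}$$

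where $c(d)$ equals $(e/2\pi)^d\approx2.31^{-d}$ up to a power of $d$.

Most related work concerns a fixed dimension. The rate $n^{-1-1/d}$ for the squared error goes back to Makovoz (1996). It was extended to other activations and norms by Siegel and Xu (2024) and Siegel (2025). Embeddings of Sobolev and Besov spaces into spaces of functions of finite variation, and the resulting rates, were studied by Mao, Siegel, and Xu (2024), He and Tian (2026), Li and Wang (2026), and Wang (2026). These results do not track the dependence of their constants on $d$. To our knowledge, the base $e/2\pi$ in equation 1.1 has not been improved, and the optimal base has not been known.

In this letter, we determine the optimal base. Let

$$\kappa=\sup\Big\{\frac1{2\pi}\int_{-1}^1|\hat\varphi(t)|\,dt\ \Big|\ \varphi:\mathbb R\to\mathbb C,\ \|\varphi\|_{\mathcal L^1}=1,\ \operatorname{supp}\hat\varphi\subseteq[-1,1]\Big\},\tag{1.2}$$

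where $\hat\varphi(t)=\int\varphi(x)e^{-itx}dx$. We show that $30<\kappa^{-2}<34$ and that for every $d\ge3$,

$$\min\mathcal E_z\le \kappa^{2d}\exp(Cd^{2/3}\ln d)\,\frac{\|h\|^2_{d,1,\infty}}{n^{1+1/d}},$$

with an absolute constant $C$. We also show that $\kappa$ cannot be replaced with any smaller number, even in the weaker estimate 1.1. The function $h$ need only be continuous, vanish at infinity, and have integrable derivatives of order $d$. The exponent of $n$ is Makovoz's. The new results are the dependence on $d$, its optimality, and the extension to even dimensions.

Section 2 collects the tools from approximation theory. In section 3, the upper bounds are stated and $\kappa$ is estimated. Section 4 proves the underlying bound on variation with respect to half-spaces. Section 5 constructs the samples that give the lower bound, and section 6 is a discussion.

## 2 Error Functionals and Variation with Respect to Half-Spaces

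Let $\vartheta$ be the characteristic function of $[0,\infty)$. Let $H_d$ be the set of functions $\vartheta(a\cdot x+b)$ on $\mathbb R^d$ with $a\ne0$, and let $span_nH_d$ be the set of linear combinations of $n$ of them.

A sample $z=\{(u_i,v_i)\in\mathbb R^d\times\mathbb R\mid i=1,\dots,m\}$ defines the empirical error $\mathcal E_z(f)=\frac1m\sum_i(f(u_i)-v_i)^2$. It achieves its minimum over $span_nH_d$, because the restrictions of these functions to the points $u_i$ form a finite union of linear spaces. If $h(u_i)=v_i$ for all $i$ and $\mu$ is the uniform probability on the points $u_i$, then $\mathcal E_z(f)=\|f-h\|^2_{\mathcal L^2_\mu}$.

A probability measure $\rho$ on a compact set $X\times Y\subset\mathbb R^d\times\mathbb R$ defines the expected error $\mathcal E_\rho(f)=\int(f(x)-y)^2d\rho$. With $f_\rho$ the regression function and $\rho_X$ the marginal measure, $\mathcal E_\rho(f)-\mathcal E_\rho(f_\rho)=\|f-f_\rho\|^2_{\mathcal L^2_{\rho_X}}$.

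Throughout, $C$ denotes positive absolute constants, which may change from one occurrence to the next, and $\|\cdot\|_p$ is the $\mathcal L^p$-norm for the Lebesgue measure. The spectrum of a function is the support of its Fourier transform. For $G$ on $\mathbb R^q$, we set

$$\|G\|_A=(2\pi)^{-q}\|\hat G\|_1 .$$

This norm is invariant under translations and dilations. We use Bernstein's inequality: if the spectrum of $G\in\mathcal L^1$ lies in $\{|\xi_l|\le\sigma\}$, then $\|\partial_lG\|_1\le\sigma\|G\|_1$.

The variation with respect to half-spaces, denoted $V(f)$, is the Minkowski functional of the closure of $conv(H_d\cup-H_d)$ in the supremum norm on $\mathbb R^d$. It is invariant under dilations and permutations of variables, and it is lower semicontinuous under uniform convergence.

The variation of an integral combination of perceptrons is at most the $\mathcal L^1$-norm of its weighting function (Barron, 1992; Kůrková, Kainen, & Kreinovich, 1997; Kainen et al., 2007). Indeed, by the Vapnik–Chervonenkis theorem, averages of randomly sampled units converge to the integral uniformly on $\mathbb R^d$. A real Schwartz function $F$ on $\mathbb R$ satisfies $F(t)=\int F'(b)\vartheta(t-b)\,db$. So for a measurable family of such functions $F_a$,

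$$f(x)=\int F_a(a\cdot x)\,d\nu(a)\quad\text{implies}\quad V(f)\le\int\|F_a'\|_1\,d\nu(a).\tag{2.1}$$

The Maurey–Jones–Barron theorem (Pisier, 1981; Jones, 1992; Barron, 1993) concerns a set of vectors of norm at most $r$ in a Hilbert space. It states that each element of the closed convex symmetric hull of this set has squared distance at most $r^2/n$ from the set of its $n$-term combinations. Hence, for every probability $\mu$ on $\mathbb R^d$,

$$\inf_{g\in span_nH_d}\|f-g\|_{\mathcal L^2_\mu}^2\le V(f)^2/n.\tag{2.2}$$

The next proposition is the refinement due to Makovoz (1996). We repeat his argument to check that the constant depends on neither $d$ nor $\mu$.

**Proposition 1.** *For all positive integers $d,n$, every probability $\mu$ on $\mathbb R^d$, and every $f$ with $V(f)<\infty$,*

$$\inf_{g\in span_nH_d}\|f-g\|_{\mathcal L^2_\mu}^2\le C\,V(f)^2\,n^{-1-1/d}.$$

**Proof.** It suffices to treat a finite sum $f=\sum\lambda_kg_k$ with $g_k\in H_d$ and $\sum|\lambda_k|\le1$. Set $\delta=2e\,(4e(d+1)/n)^{1/d}\le16e^2n^{-1/d}$. If $\delta\ge1$, the claim follows from equation 2.2. So let $\delta<1$, which implies $n\ge4$.

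Choose $x_0$ outside the boundary hyperplanes of all $g_k$. Each $g_k$ lies in one of the two classes $\{\vartheta(a\cdot(x-x_0)\pm1)\mid a\in\mathbb R^d\}$, and both have VC dimension at most $d$ (Wenocur & Dudley, 1981). By Haussler (1995), a subset of such a class that is $\delta$-separated in $\mathcal L^1_\mu$ has at most $e(d+1)(2e/\delta)^d=n/4$ elements. So there are $g_k'\in H_d$, at most $n/2$ of them distinct, with $\|g_k-g_k'\|^2_{\mathcal L^2_\mu}\le\delta$.

Keep the sum $\sum\lambda_kg_k'$, and approximate $\sum\lambda_k(g_k-g_k')$ by a combination of $\lfloor n/4\rfloor$ differences. This uses at most $n$ perceptrons. By the Maurey–Jones–Barron theorem, the squared error is at most $8\delta/n$. ∎

## 3 Upper Bounds on Minima of Error Functionals

Let $\mathcal W_d$ be the space of real continuous functions on $\mathbb R^d$ that vanish at infinity and whose distributional derivatives of order $d$ are integrable. It contains all functions of weakly controlled decay. We write

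$$K(d)=\kappa^d\exp(C_0\,d^{2/3}\ln d),$$

where $C_0$ is a sufficiently large absolute constant.

**Theorem 1.** *Let $d\ge3$ and $n\ge1$ be integers, and let $h\in\mathcal W_d$.*

*i. For every sample $z$ interpolated by $h$,*

$$\min_{f\in span_nH_d}\mathcal E_z(f)\le\frac{C\,K(d)^2\,\|h\|^2_{d,1,\infty}}{n^{1+1/d}}.$$

*ii. If $d$ is odd, this minimum is also at most $d^2\pi^{2-2d}\,\|h\|^2_{d,1,\infty}/n$.*

*iii. If $f_\rho=h$ almost everywhere with respect to $\rho_X$, the same bounds hold for $\inf_{f\in span_nH_d}\mathcal E_\rho(f)-\mathcal E_\rho(f_\rho)$.*

The theorem rests on the following estimates of variation, which are proven in section 4.

**Theorem 2.** *Let $d\ge3$ and $h\in\mathcal W_d$. Then:*

*i. $V(h)\le K(d)\,\|h\|_{d,1,\infty}$.*

*ii. If $d$ is odd, $V(h)\le\pi^{1-d}\sum_{l=1}^d\|\partial_l^dh\|_1$.*

**Proof of Theorem 1.** In all three parts, the quantity to be estimated is the squared $\mathcal L^2_\mu$-distance of $h$ from $span_nH_d$ for a probability $\mu$. Combine theorem 2(i) with proposition 1, and theorem 2(ii) with equation 2.2. ∎

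To compare theorem 1 with equation 1.1, we need the size of $\kappa$.

**Proposition 2.** *$0.1721<\kappa<0.1811$. In particular, $30<\kappa^{-2}<34$.*

**Proof.** Let $\mathscr C$ be the best constant in the inequality $|\varphi(0)|\le\mathscr C\|\varphi\|_1$ for integrable functions with spectrum in $[-\pi,\pi]$. Hörmander and Bernhardsson (1993) proved that $\mathscr C=0.5409\ldots$ (see also Bondarenko, Ortega-Cerdà, Radchenko, & Seip, 2025). As $|\varphi(0)|\le\|\varphi\|_A$, a dilation gives $\kappa\ge\mathscr C/\pi>0.1721$.

For the upper bound, we use factorization, as in the classical proof of Hardy's inequality. Let $\varphi$ be as in equation 1.2. The function $\Phi(x)=e^{ix}\varphi(x)$ has spectrum in $[0,2]$, so it belongs to the Hardy space $H^1$. Thus $\Phi=\Phi_1\Phi_2$, where both factors have spectrum in $[0,\infty)$ and unit $\mathcal L^2$-norm.

Let $T$ be the integral operator on $\mathcal L^2(0,2)$ with kernel $(2-s-t)_+$. Since $2\pi\hat\Phi=\hat\Phi_1*\hat\Phi_2$,

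$$\int_{-1}^1(1-t)|\hat\varphi(t)|\,dt\le\frac1{2\pi}\iint(2-s-t)_+|\hat\Phi_1(s)||\hat\Phi_2(t)|\,ds\,dt\le\|T\|.$$

Adding the same inequality for $\varphi(-x)$, we get $2\pi\kappa\le\|T\|$.

The operator $T$ is compact and self-adjoint. If $Tg=\lambda g$ with $\lambda\neq0$, then $g(2)=g'(2)=0$ and $\lambda g''(s)=g(2-s)$. Hence $\lambda^2g''''=g$ and $g''(0)=g'''(0)=0$. This is the clamped-free beam problem. It has a nonzero solution only if $\cos\beta\cosh\beta=-1$ for $\beta=2|\lambda|^{-1/2}$. The least positive root is $1.8751\ldots$, so $\|T\|<4/1.875^2$ and $\kappa<0.1811$. ∎

So the factor $2.31^{-d}$ in equation 1.1 can be replaced with $30^{-d}$ for all sufficiently large $d$. Part ii of theorem 1 has the weaker base $\pi^2\approx9.87$, but it contains no unspecified constant.

## 4 Variation of Smooth Functions of Many Variables

We decompose a function into frequency bands, localize each band in space, and represent the pieces by plane waves through Radon inversion (Ito, 1991; Kůrková et al., 1997). Li and Wang (2026) use this scheme for Besov spaces in a fixed dimension. Here, two further issues arise. Each variable may contribute only a factor $\kappa+o(1)$, which is achieved in propositions 4 and 5. Also, the $\mathcal L^1$-norms of the bands of $D^\alpha h$ need not be summable, which is dealt with in proposition 6.

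Fix real even Schwartz functions $\omega$ and $\eta$ on $\mathbb R$. Let $\omega\ge0$ have integral one and spectrum in $[-1,1]$. Let $\eta$ have spectrum in $[-2,2]$, with $\hat\eta=1$ on $[-1,1]$. For $d\ge3$, set $\tilde\omega(x)=d\,\omega(d\,x)$ and $\tau=\tilde\omega+\eta-\eta*\tilde\omega$. Then $\hat\tau=1$ on $[-1,1]$, the spectrum of $\tau$ lies in $[-d,d]$, and

$$\|\tau\|_1\le1+\|\eta'\|_1\int|x|\tilde\omega(x)\,dx\le1+C/d.$$

Define functions $M,K^1,\dots,K^d$ on $\mathbb R^d$ by

$$\hat M(\xi)=\prod_k\hat\tau(\xi_k),\qquad \hat K^l(\xi)=\big(\hat\tau(\xi_l/2)-\hat\tau(\xi_l)\big)\prod_{k<l}\hat\tau(\xi_k/2)\prod_{k>l}\hat\tau(\xi_k).$$

Their $\mathcal L^1$-norms are at most $2(1+C/d)^d$, so they are bounded by an absolute constant. The spectrum of $K^l$ lies in $\{|\xi_l|\ge1\}\cap[-2d,2d]^d$. For $j\in\mathbb Z$, let $M_j(x)=2^{jd}M(2^jx)$, and define $K^l_j$ likewise. By telescoping,

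$$M_{j+1}-M_j=\sum_{l=1}^dK_j^l.\tag{4.1}$$

Let $\mathcal S_0$ be the set of real Schwartz functions on $\mathbb R^d$ whose spectrum is compact and does not contain $0$. By the next proposition and lower semicontinuity of $V$, it suffices to prove theorem 2 on $\mathcal S_0$.

**Proposition 3.** *Every $h\in\mathcal W_d$ is a uniform limit of functions $f_k\in\mathcal S_0$ such that $\|f_k-h\|_{d,1,\infty}\to0$.*

**Proof.** Let $|\alpha|=d$, and let $\chi$ be smooth and compactly supported with $\chi(0)=1$. As $R\to\infty$,

$$\int D^\alpha h(x)\chi(x/R)\,dx=\pm\int h(Rx)D^\alpha\chi(x)\,dx\to0.$$

So $\int D^\alpha h=0$. Since $\int M=1$, the functions $h_J=(M_J-M_{-J})*h$ therefore converge to $h$ in the seminorm as $J\to\infty$. They also converge uniformly, because $h$ is continuous and vanishes at infinity.

Each $K^l_j$ is $\partial_l^d$ of a Schwartz function, so $h_J\in\mathcal L^1$ by equation 4.1. The spectrum of $h_J$ is compact and avoids $0$. In particular, all its derivatives are bounded and integrable. Take a real Schwartz function $\chi_0$ with compact spectrum and $\chi_0(0)=1$. For small $\varepsilon$, the function $h_J(x)\chi_0(\varepsilon x)$ belongs to $\mathcal S_0$, and it converges to $h_J$ in both senses as $\varepsilon\to0$. ∎

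**Proof of Theorem 2(ii).** Let $f\in\mathcal S_0$ and $Q_l=\{a\in[-1,1]^d\mid a_l=1\}$. The substitution $\xi=ta$, with $t\in\mathbb R$ and $a\in Q_l$, parameterizes the cone where $|\xi_l|=\max_k|\xi_k|$. Its Jacobian is $|t|^{d-1}$. So Fourier inversion gives

$$f(x)=\sum_{l=1}^d\int_{Q_l}F_a(a\cdot x)\,da,\qquad \hat F_a(t)=(2\pi)^{1-d}|t|^{d-1}\hat f(ta).\tag{4.2}$$

For $d$ odd and $a\in Q_l$, the Fourier transform of $F_a'$ is $\pm(2\pi)^{1-d}\,\widehat{\partial_l^df}(ta)$. Thus $\pm(2\pi)^{d-1}F_a'$ is the density of the image of the measure $\partial_l^df\,dx$ under $x\mapsto a\cdot x$. Hence $\|F_a'\|_1\le(2\pi)^{1-d}\|\partial_l^df\|_1$. As $Q_l$ has measure $2^{d-1}$, the claim follows from equation 2.1. ∎

The constant $\kappa$ enters through an inequality of Gagliardo–Nirenberg type. For an integer $s\ge2$, let $\beta\in\{0,s\}^q$ be a random multi-index whose entries are independent and equal to $s$ with probability $1/s$. Denote its distribution by $(p_\beta)$. The mean order of $D^\beta$ is $q$, that is, one derivative per variable.

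**Proposition 4.** *For every $s\ge2$, there is $\kappa_s\le\kappa\,(Cs^2)^{1/s}$ such that for every $q$ and every complex Schwartz function $G$ on $\mathbb R^q$,*

$$\|G\|_A\le\kappa_s^{\,q}\prod_\beta\|D^\beta G\|_1^{p_\beta}.$$

**Proof.** We use a kernel of the Bohr–Favard type. For $s\ge1$, let $\hat Y_s$ be the continuous function that equals $(it)^{-s}$ for $|t|\ge1$ and is affine on $[-1,1]$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\|Y_s\|_1\le C\big(\|\hat Y_s\|_2+\|\hat Y_s'\|_2\big)\le Cs.$$

For $s\ge2$, we also have $\|\hat Y_s\|_1\le4$.

Let $q=1$, $G\ne0$, and $R=Y_s*G^{(s)}$. The spectrum of $G-R$ lies in $[-1,1]$. So for an absolute constant $C_1$,

$$\|G\|_A\le\kappa\|G-R\|_1+\|R\|_A\le\kappa\big(\|G\|_1+C_1s\|G^{(s)}\|_1\big).$$

Applying this to $G(x/\sigma)$ with $\sigma^s=C_1s^2\|G^{(s)}\|_1/\|G\|_1$, we get

$$\|G\|_A\le\kappa_s\|G\|_1^{1-1/s}\|G^{(s)}\|_1^{1/s},\qquad\kappa_s=\kappa\,(1+1/s)(C_1s^2)^{1/s}\le\kappa\,(eC_1s^2)^{1/s}.$$

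For $q>1$, apply this inequality in $x_1$ to the partial Fourier transform of $G$ in the other variables, and integrate over their frequencies. Hölder's inequality and Fubini's theorem give

$$\|G\|_A\le\kappa_s\Big(\int\|G(x_1,\cdot)\|_A\,dx_1\Big)^{1-1/s}\Big(\int\|\partial_1^sG(x_1,\cdot)\|_A\,dx_1\Big)^{1/s}.$$

The claim follows by induction on $q$ and Hölder's inequality in $x_1$. ∎

In the rest of this section, $d\ge4$ and $q=d-3$. The three remaining variables will be used to sum over the bands. Define subsets of $\mathbb R^q$ by

$$\Gamma=\{|\xi_1|\ge1\}\cap[-2d,2d]^q,\qquad\Gamma'=\{|\xi_1|\ge\tfrac12\}\cap[-3d,3d]^q.$$

Let $G$ be a Schwartz function with spectrum in $\Gamma'$. For $u\in\mathbb R^{q-1}$, let $\Lambda_uG$ be the function on $\mathbb R$ with Fourier transform $t|t|^{d-1}\hat G(t,tu)$. Set

$$W(G)=(2\pi)^{-q}\int_{\mathbb R^{q-1}}\|\Lambda_uG\|_1\,du,$$

with no integration when $q=1$. Translating $G$ translates each $\Lambda_uG$, so $W$ is translation invariant.

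**Proposition 5.** *Let $(G_\lambda)$ be a measurable family of Schwartz functions with spectra in $\Gamma$, indexed by a $\sigma$-finite measure space. If $\int\|D^\beta G_\lambda\|_1\,d\lambda\le N$ whenever $|\beta|=d-1$, then*

$$\int W(G_\lambda)\,d\lambda\le\kappa^d\exp(Cd^{2/3}\ln d)\,N.$$

**Proof.** First we control derivatives of other orders. If the spectrum of $G$ lies in $\Gamma$, then $\|\partial_lG\|_1\le2d\|G\|_1$. Also $\|G\|_1\le C\|\partial_1G\|_1$, since $G$ is the convolution of $\partial_1G$ with $Y_1$ in the first variable. Iterating these inequalities, we get with $L=Cd\ge 2d$,

$$\int\|D^\beta G_\lambda\|_1\,d\lambda\le L^{\left||\beta|-d+1\right|}N\quad\text{for every }\beta.\tag{4.3}$$

Next we compare $W$ with $\|\cdot\|_A$. Let the spectrum of $G$ lie in $\Gamma'$, and let $F=\Lambda_uG$. Then

$$\|F\|_1\le\pi\sup_b(1+b^2)|F(b)|\le\tfrac12\big(\|\hat F\|_1+\|\hat F''\|_1\big).$$

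For $\xi=(t,tu)\in\Gamma'$, we have $\frac12\le|t|\le3d$, $|u_l|\le6d$, and $|t|^d=|t|^4|t|^{q-1}$. So the chain rule gives

$$|\hat F(t)|+|\hat F''(t)|\le d^C|t|^{q-1}\sum_{|\gamma|\le2}|D^\gamma\hat G(\xi)|.$$

Since $d\xi=|t|^{q-1}dt\,du$, integration yields

$$W(G)\le d^C\sum_{|\gamma|\le2}\|x^\gamma G\|_A.\tag{4.4}$$

Now we localize. Set $\varepsilon=1/(dL)$, $\chi(x)=\prod_{l=1}^q\varepsilon\,\omega(\varepsilon x_l)$, and $\chi_\gamma=x^\gamma\chi$. For $|\gamma|\le2$, the spectrum of $\chi_\gamma$ lies in $[-\varepsilon,\varepsilon]^q$, and $\|\chi_\gamma\|_1\le C\varepsilon^{-2}\le d^C$.

We have $G_\lambda=\int\chi(\cdot-y)G_\lambda\,dy$, and each integrand has spectrum in $\Gamma'$. Minkowski's inequality, translation invariance, and equation 4.4 give

$$W(G_\lambda)\le d^C\sum_{|\gamma|\le2}\int\|\chi_\gamma(\cdot-y)G_\lambda\|_A\,dy.\tag{4.5}$$

By the Leibniz rule, Bernstein's inequality for $\chi_\gamma$, and equation 4.3,

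$$\begin{aligned}\iint\|D^\beta(\chi_\gamma(\cdot-y)G_\lambda)\|_1\,dy\,d\lambda&\le d^C\sum_{\beta'\le\beta}\binom{\beta}{\beta'}(\varepsilon L)^{|\beta'|}L^{\left||\beta|-d+1\right|}N\\&=d^C(1+1/d)^{|\beta|}L^{\left||\beta|-d+1\right|}N.\end{aligned}$$

Apply proposition 4 to the integrand in equation 4.5, and then apply Hölder's inequality in $(y,\lambda)$. The random order $|\beta|$ has mean $q=d-3$ and variance at most $ds$. So the mean of $\left||\beta|-d+1\right|$ is at most $2+\sqrt{ds}$. Therefore,

$$\int W(G_\lambda)\,d\lambda\le d^C\,\kappa^{d-3}(Cs^2)^{d/s}(1+1/d)^{q}L^{2+\sqrt{ds}}\,N.$$

The choice $s=\lceil d^{1/3}\rceil$ completes the proof. ∎

To sum over the bands, define $\psi$ by $\hat\psi(t)=\hat\eta(t/(2d))-\hat\eta(2t)$, and set $\psi_j(b)=2^j\psi(2^jb)$. The function $\psi$ is real and even, with $\|\psi\|_1\le C$ and $\int_{|b|\ge r}|\psi|\le Cr^{-2}$ for $r\ge1$. Its transform equals $1$ for $1\le|t|\le2d$ and $0$ for $|t|\le\frac12$.

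Write points of $\mathbb R^4$ as $y=(y_1,y')$, and let $Q=[-2d,2d]^3$. For $w\in\mathbb R^3$, set

$$P_w\varphi(b)=\int_{\mathbb R^3}\varphi(b-w\cdot y',y')\,dy',\qquad\text{so that}\quad\widehat{P_w\varphi}(t)=\hat\varphi(t,tw).$$

We use the trace inequality of Meyers and Ziemer (1977): if a positive Borel measure $\nu$ on $\mathbb R^4$ gives every ball of radius $r$ a mass at most $Dr^3$, then $\int|\varphi|\,d\nu\le CD\|\nabla\varphi\|_1$ for all smooth compactly supported $\varphi$. By truncation, this extends to Schwartz functions.

**Proposition 6.** *For every real Schwartz function $\varphi$ on $\mathbb R^4$,*

$$\sum_{j\in\mathbb Z}2^j\int_Q\|\psi_j*P_w\varphi\|_1\,dw\le d^C\|\nabla\varphi\|_1.$$

**Proof.** For a measurable $\sigma:Q\times\mathbb R\to[-1,1]$, let

$$T_\sigma(y)=\int_Q\int_{\mathbb R}\psi(y_1+w\cdot y'-b)\,\sigma(w,b)\,db\,dw.$$

We claim that for every ball $B\subset\mathbb R^4$ of radius $r$,

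$$\frac1{|B|}\int_B|T_\sigma|\le d^C\min(1,r^{-3/2}).\tag{4.6}$$

As $|T_\sigma|\le|Q|\,\|\psi\|_1\le d^C$, we may assume $r\ge1$. A translate of $T_\sigma$ is again of this form, so we may center $B$ at $0$. Then $|y_1+w\cdot y'|\le4dr$ for $y\in B$ and $w\in Q$.

Let $\sigma_0$ equal $\sigma$ for $|b|\le5dr$ and zero elsewhere. The tail bound on $\psi$ gives $|T_\sigma-T_{\sigma_0}|\le d^Cr^{-2}$ on $B$. With $\hat\sigma_0$ denoting the Fourier transform in $b$,

$$T_{\sigma_0}(y)=\frac1{2\pi}\int_Q\int_{\mathbb R}\hat\psi(t)\hat\sigma_0(w,t)e^{i(t,tw)\cdot y}\,dt\,dw.$$

The map $(t,w)\mapsto(t,tw)$ has Jacobian $|t|^3$. So by Plancherel's theorem,

$$\|T_{\sigma_0}\|_2^2=(2\pi)^2\int_Q\int_{\mathbb R}|t|^{-3}|\hat\psi(t)|^2|\hat\sigma_0(w,t)|^2\,dt\,dw\le C\|\sigma_0\|_2^2\le d^Cr.$$

By the Cauchy–Schwarz inequality, the mean of $|T_{\sigma_0}|$ over $B$ is at most $d^Cr^{-3/2}$. This proves equation 4.6.

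Let $\sigma^j(w,b)$ be the sign of $(\psi_j*P_w\varphi)(2^{-j}b)$. By Fubini's theorem,

$$\int_Q\|\psi_j*P_w\varphi\|_1\,dw=\int\varphi(y)\,T_{\sigma^j}(2^jy)\,dy.$$

So the sum in the proposition is at most $\int|\varphi|\,d\nu$, where $\nu$ has density $\sum_j2^j|T_{\sigma^j}(2^jy)|$. By equation 4.6, every ball of radius $r$ has $\nu$-measure at most

$$d^Cr^4\sum_{j\in\mathbb Z}2^j\min\big(1,(2^jr)^{-3/2}\big)\le d^Cr^3.$$

The trace inequality gives the result. ∎

**Proof of Theorem 2(i).** The case $d=3$ follows from part ii. Let $d\ge4$ and $f\in\mathcal S_0$. By equation 4.1, $f=\sum_l\sum_jK_j^l*f$, with finitely many nonzero terms. We estimate $\sum_jV(K^1_j*f)$. The argument uses only the norm and the spectrum of $K^1$, so it applies to every $l$ after a permutation of variables.

Set $g_j(x)=(K_j^1*f)(2^{-j}x)$. Its spectrum lies in that of $K^1$, and $V(g_j)=V(K^1_j*f)$.

Let $P_w$ act on the first four variables of a function on $\mathbb R^d$. It is then a contraction from $\mathcal L^1(\mathbb R^d)$ to $\mathcal L^1(\mathbb R^q)$, and $\widehat{P_wg}(t,\zeta)=\hat g(t,tw,\zeta)$. The function $G_{j,w}=P_wg_j$ has spectrum in $\Gamma$ and vanishes unless $w\in Q$.

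Apply Fourier inversion as in equation 4.2, now with $a=(1,w,u)$ ranging over the whole hyperplane $a_1=1$. This gives $g_j(x)=\iint F_a(a\cdot x)\,dw\,du$, where $F_a'=i(2\pi)^{1-d}\Lambda_uG_{j,w}$. By equation 2.1,

$$V(g_j)\le(2\pi)^{-2}\int_QW(G_{j,w})\,dw.\tag{4.7}$$

Let $\beta$ be a multi-index of order $d-1$ on $\mathbb R^q$. Regard it also as acting on the variables $x_1,x_5,\dots,x_d$ of $\mathbb R^d$, so that $D^\beta P_w=P_wD^\beta$. Rescaling gives

$$\|D^\beta G_{j,w}\|_1=2^j\|P_wK_j^1*P_wD^\beta f\|_1\le C2^j\|\psi_j*P_wD^\beta f\|_1.$$

Here $\psi_j$ acts in the first variable. The inequality holds because $\hat\psi_j=1$ on the spectrum of $P_wK^1_j$ and $\|P_wK_j^1\|_1\le C$.

Apply proposition 6 to $D^\beta f$ with $x_5,\dots,x_d$ fixed, and integrate over these variables:

$$\sum_j\int_Q\|D^\beta G_{j,w}\|_1\,dw\le d^C\sum_{l=1}^4\|\partial_lD^\beta f\|_1\le d^C\|f\|_{d,1,\infty}.$$

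So proposition 5 applies to the family indexed by $(j,w)\in\mathbb Z\times Q$, with $N=d^C\|f\|_{d,1,\infty}$. Together with equation 4.7, it gives

$$\sum_jV(K_j^1*f)\le\kappa^d\exp(Cd^{2/3}\ln d)\,\|f\|_{d,1,\infty}.$$

Summation over $l$ costs a factor $d$, which is absorbed by the choice of $C_0$. ∎

## 5 Samples Defined by Band-Limited Functions

We now show that the base $\kappa$ is optimal already for the empirical error. The samples are taken from products of near-extremal functions for problem 1.2. We use an idea of Eldan and Shamir (2016): after multiplication by a band-limited window, a network with $n$ hidden units has its spectrum in $n$ tubes.

**Theorem 3.** *For every $\kappa_0\in(0,\kappa)$, there exist $B>1$ and $c_0>0$ with the following property. For all integers $d\ge2$ and $n\ge B^d$, there are a real Schwartz function $h$ on $\mathbb R^d$ with $\|h\|_{d,1,\infty}\le1$ and a sample $z$ with distinct inputs, interpolated by $h$, such that*

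$$\min_{f\in span_nH_d}\mathcal E_z(f)\ge\frac{c_0\,\kappa_0^{2d}}{d^3\,n^{1+1/(d-1)}}.$$

**Proof.** In this proof, $c$ denotes positive constants depending only on $\kappa_0$.

Choose a Schwartz function $\varphi$ with spectrum in $[-1,1]$, $\|\varphi\|_1=1$, and $\|\varphi\|_A>\kappa_0$. To obtain one, multiply a near-extremal function by $\chi_0(\varepsilon x)$ as in proposition 3, dilate slightly, and normalize.

For $\delta\in(0,\frac12)$, let $\ell=(1-\delta)|\hat\varphi|$ where $|\hat\varphi|\ge\delta$, and $\ell=0$ elsewhere. Fix $\delta$ so small that $\int\ell>2\pi\kappa_0$. Let $S_\varepsilon(x)=\sin(\varepsilon x)/(\varepsilon x)$. The Fourier transform of $\varphi S_\varepsilon$ at $t$ is the mean of $\hat\varphi$ over $[t-\varepsilon,t+\varepsilon]$. By uniform continuity, there is $\varepsilon_0\in(0,1]$ such that $|\widehat{\varphi S_\varepsilon}|\ge\ell$ for all $\varepsilon\le\varepsilon_0$.

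Set $\Phi(x)=\prod_l\varphi(x_l)$ and $S(x)=\prod_lS_\varepsilon(x_l)$. The function $\prod_l\ell(\xi_l)$ has integral at least $(2\pi\kappa_0)^d$. Its nonzero values lie in $[(\delta/2)^d,1]$, and hence in at most $d/c$ dyadic intervals. Selecting the interval that contributes most to the integral, we get $\lambda\in(0,1]$ and $U\subseteq[-1,1]^d$, both independent of $\varepsilon\le\varepsilon_0$, such that

$$|\widehat{\Phi S}|\ge\lambda\ \text{ on }U,\qquad\lambda|U|\ge c\,(2\pi\kappa_0)^d/d.\tag{5.1}$$

Let $B=2/\varepsilon_0$. For $n\ge B^d$, define $\varepsilon$ by

$$(2\varepsilon)^{d-1}=\frac{|U|}{24dn}.$$

Since $|U|\le2^d$, we have $\varepsilon\le\varepsilon_0$. By equation 5.1 and $\lambda\le1$, we also have $\varepsilon\ge c\,n^{-1/(d-1)}$. Let $\mu$ be the probability measure with density $(\varepsilon/\pi)^dS^2$.

Let $g$ be a complex linear combination of $2n$ functions $\vartheta(a\cdot x+b)$, where $a=0$ is allowed. Each of these functions has its spectrum in a line through $0$, and $S$ has spectrum $[-\varepsilon,\varepsilon]^d$. So the spectrum of $gS\in\mathcal L^2$ lies in $2n$ tubes $\mathbb Ra+[-\varepsilon,\varepsilon]^d$, in which we normalize $\max_l|a_l|=1$. (To justify this, approximate $S$ in $\mathcal L^2$ by Schwartz functions with spectra in the same cube.)

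The part of such a tube inside $[-1,1]^d$ is contained in $[-2,2]a+[-\varepsilon,\varepsilon]^d$. The volume of this set is

$$(2\varepsilon)^d+4(2\varepsilon)^{d-1}\sum_l|a_l|\le6d(2\varepsilon)^{d-1}.$$

Hence the tubes cover at most half of $U$. By Plancherel's theorem and equation 5.1,

$$\int|\Phi-g|^2d\mu\ge\frac{(2\varepsilon)^d}{(2\pi)^{2d}}\,\frac{\lambda^2|U|}2=\frac{2\varepsilon\,(\lambda|U|)^2}{48\,dn\,(2\pi)^{2d}}\ge\frac{c\,\kappa_0^{2d}}{d^3n^{1+1/(d-1)}}.$$

Denote the right-hand side by $4\Delta$. Then one of the functions $h=\operatorname{Re}\Phi$ and $h=\operatorname{Im}\Phi$ satisfies

$$\int(h-g)^2d\mu\ge2\Delta\tag{5.2}$$

for all real combinations $g$ of $n$ functions $\vartheta(a\cdot x+b)$. By Bernstein's inequality, $\|h\|_{d,1,\infty}\le1$.

It remains to pass to a finite sample. Choose distinct points $u_1,u_2,\dots$ whose empirical measures $\mu_m$ converge weakly to $\mu$. Almost every sequence drawn independently from $\mu$ has this property. Suppose that for every $m$, some $g_m\in span_nH_d$ satisfies $\int(h-g_m)^2d\mu_m<\Delta$.

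Normalize the parameters $(a,b)$ of each unit to length one, and pass to a subsequence along which they converge. The limiting affine functions are nonzero. So the complement $O$ of their zero sets has full $\mu$-measure and consists of finitely many open cells. Let $\tilde g_m$ be the network with the output weights of $g_m$ and the limiting parameters. It is constant on each cell, and on any compact subset of $O$ it agrees with $g_m$ for large $m$.

Each cell contains a closed ball of positive $\mu$-measure. Since $h$ is bounded and $\mu_m\to\mu$, the values of $\tilde g_m$ on the cells are therefore bounded. The restrictions of the $\tilde g_m$ to $O$ lie in one finite-dimensional space. So along a further subsequence, they converge uniformly on $O$ to a combination $g$ of the $n$ limiting units.

For every continuous $\chi:\mathbb R^d\to[0,1]$ with compact support in $O$, weak convergence now gives $\int\chi\,(h-g)^2d\mu\le\Delta$. Hence $\int(h-g)^2d\mu\le\Delta$, which contradicts equation 5.2. So for some $m$, the sample $z=\{(u_i,h(u_i))\mid i\le m\}$ satisfies $\min\mathcal E_z\ge\Delta$. ∎

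The seminorm $\|\cdot\|_{d,1,\infty}$ is invariant under translations and dilations. So the inputs of this sample can be placed in any prescribed cube.

**Corollary 1.** *Let $c^*(d)$ be the smallest constant for which equation 1.1 holds for all $n$, all $h\in\mathcal W_d$, and all samples interpolated by $h$. Let $k^*(d)$ be the smallest constant such that $V(h)\le k^*(d)\|h\|_{d,1,\infty}$ on $\mathcal W_d$. Then*

$$\lim_{d\to\infty}c^*(d)^{1/d}=\kappa^2,\qquad\lim_{d\to\infty}k^*(d)^{1/d}=\kappa.$$

*The same holds when $h$ is restricted to functions of weakly controlled decay.*

**Proof.** By equation 2.2 and theorem 2, $c^*(d)\le k^*(d)^2\le K(d)^2$, and $K(d)^{1/d}\to\kappa$. Conversely, fix $\kappa_0<\kappa$ and apply theorem 3 with $n=\lceil B^d\rceil$. Then $n^{-1/(d-1)}$ is bounded below independently of $d$, so $\liminf c^*(d)^{1/d}\ge\kappa_0^2$. The last statement holds because Schwartz functions are of weakly controlled decay. ∎

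## 6 Discussion

We have found the exact exponential rate at which the derivatives of order $d$ of an interpolating function may grow with $d$ while an empirical error of at most $1/n$ remains guaranteed for all $n$. If $\|h\|_{d,1,\infty}\le r^d$ with $r<1/\kappa$, the guarantee holds for all large $d$. If $r>1/\kappa$, it fails for all large $d$. The threshold $1/\kappa$ lies between $5.52$ and $5.82$, whereas equation 1.1 gave the guarantee for $r<\sqrt{2\pi/e}\approx1.52$.

The powers of $n$ in theorems 1 and 3 differ by the factor $n^{1/(d(d-1))}$. So whenever $d\to\infty$, $(\ln n)/d\to\infty$, and $\ln n=o(d^3)$, the worst-case minimum of the empirical error over the unit ball of the seminorm is $(\kappa+o(1))^{2d}\,n^{-1-1/d}$. For fixed $d$ and $n\to\infty$, our two bounds do not match.

We have characterized $\kappa$ and located it within about five percent, but we have not computed it. We do not know whether it equals the lower bound $\mathscr C/\pi$ from proposition 2, or whether the factor $\exp(C_0d^{2/3}\ln d)$ can be replaced with a power of $d$. The case $d=2$ is not covered by our upper bounds.
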